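\documentclass[11pt,abstract=on]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\HT}{{\mathcal{H}_T}}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\Nul}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Prox}{Prox}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{proposition}[thm]{Proposition}

\begin{document}
\title{Deep Frame Networks as Exact Proximity Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T\colon\HH\to\KK$ be a bounded linear operator with closed range between real Hilbert spaces.
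Hasannasab, Hertrich, Neumayer, Plonka, Setzer and Steidl proved that the single layer
$T^\dagger\prox_g(T\cdot+b)$ is a proximity operator on a renormed space $\HT$.
We extend their theorem to deep networks.
The single layer is the case $\tau=1$ of an explicit network with depth $K$ and parameter $\tau\in(0,1]$.
For $\tau<1$ we assume that $g$ is Lipschitz and that $\prox_{\tau g}$ satisfies a smoothness condition.
Beyond an explicit finite depth, which depends neither on $T$ nor on $b$,
the network is then exactly the proximity operator of a convex function on $\HT$.

In finite dimensions this has two consequences that are out of reach for a single layer.
First, after smoothing the activation, any Lipschitz convex penalty $g\circ T$, such as $\lambda\|T\cdot\|_1$,
is approximated uniformly with error $O(K^{-2}\log^2K)$ by a convex function whose proximity operator is a network of depth $K$.
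For the undecimated Haar frame, this rate is optimal up to logarithmic factors.
Second, with tight frames and one fixed scalar activation, we obtain networks that are proximity operators
for all weights and are dense in the set of all proximity operators on $\R^d$.
\end{abstract}

\section{Introduction}

Many variational models in signal and image processing penalize the frame coefficients of the unknown.
Splitting algorithms for these models repeatedly need the solution of the analysis problem
\begin{equation}\label{eq:analysis}
\argmin_{y\in\R^d}\bigl\{\tfrac12\|x-y\|_2^2+g(Ty)\bigr\},\qquad T\in\R^{n,d},
\end{equation}
typically with $g=\lambda\|\cdot\|_1$. For redundant frames, no closed form is available in general.
One remedy is to stop an inner iteration after finitely many steps.
This is accurate, but the resulting map need not be the proximity operator of any function.
Another remedy is frame shrinkage $T^\dagger\prox_g(T\cdot)$.
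Following Geppert and Plonka \cite{GP}, Hasannasab et al.\ \cite[Thms.~3.3, 3.4]{HHNPSS} showed in Hilbert spaces
that $T^\dagger\prox_g(T\cdot+b)$ is a proximity operator with respect to a norm $\|\cdot\|_\HT$ induced by $T$,
and they computed its penalty, see also \cite[Prop.~3.9]{C18}.

Their construction now belongs to the calculus of proximal compositions and cocompositions
of Combettes \cite{C23} and Combettes and Cornejo \cite{CC}.
These operations also evaluate $\prox_g$ only once, and the price is a change of the penalty.
For a Parseval frame and an $L$-Lipschitz function $g$, the new penalty is within $L^2/2$ of $g\circ T$.
In \cite{CSWK,CC,Yu}, this gap is made small by shrinking the step size of the surrounding algorithm.
At a fixed step size it persists.

Stacking layers yields the proximal neural networks of \cite{HHNPSS,HNS},
which for Parseval frames are averaged, but are in general no longer proximity operators.
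By Moreau's theorem \cite{Moreau}, a proximity operator must be both nonexpansive and the gradient of a convex function,
and the explicit deep architectures known to us guarantee only one of these properties.
The networks of \cite{CPM,FBS} are gradients of convex functions without a prescribed Lipschitz bound.
The denoisers of \cite{HLP} belong to possibly nonconvex penalties, and the required Lipschitz bound is promoted during training.
On the other side, Goujon \cite{Goujon} and Murari, Furuya and Sch\"onlieb \cite{MFS} recently proved that
networks which are nonexpansive by construction approximate every nonexpansive map.
Their approximants are not constrained to be gradients.

In this paper, we keep both properties at finite depth.
From $T$, $b$ and $\prox_{\tau g}$ we build a network $A_K$ consisting of $K$ forward and $K$ backward steps.
For $\tau=1$, it is the layer of \cite{HHNPSS}.
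For $\tau<1$, we prove under a Lipschitz and a smoothness assumption that $A_K$ is exactly a proximity operator on the same space $\HT$
once $K$ exceeds an explicit bound, and we determine its penalty up to an exponentially small error.
In finite dimensions, the smoothness can always be arranged.
For soft shrinkage with a Parseval frame of $n$ vectors, the gap $L^2/2$ thereby improves at fixed step size to
\[
O\bigl(L^2K^{-2}\log^2(nK)\bigr).
\]
The networks also approximate every proximity operator on $\R^d$, which single layers of any width cannot do.

Our construction uses several known tools.
The forward steps are Peaceman--Rachford steps \cite{LM} with the optimal step size from \cite{GB},
and the potential is modeled on the envelope functions of \cite{GF,PSB}.
Convergence of the derivatives of such iterations is classical, see \cite{APM,Gilbert}.
It does not imply our theorem, because the Hessian of the limiting potential comes arbitrarily close to zero,
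so that any absolute error may destroy convexity.
The main step is to bound all errors relative to the local curvature.

Section~\ref{sec:prelim} collects the tools from convex analysis and introduces the smoothness condition.
The two main theorems are proved in Section~\ref{sec:main}.
Section~\ref{sec:frame} applies them to frame shrinkage and contains a lower bound.
Universality is the subject of Section~\ref{sec:nn}, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

All Hilbert spaces are real, $I$ is the identity, and $\preceq$ is the usual order on self-adjoint operators.
We write $\Gamma_0(\HH)$ for the proper, convex, lower semi-continuous functions on $\HH$.
For $f\in\Gamma_0(\HH)$, the minimizer and the minimal value of $\frac12\|x-\cdot\|^2+f$ define the
\emph{proximity operator} $\prox_f(x)$ and the \emph{Moreau envelope} $M_f(x)$.
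The next facts go back to Moreau \cite{Moreau}, see also \cite[Chaps.~12, 13 and Thm.~18.15]{BC}.

\begin{thm}\label{thm:moreau}
i) For $f\in\Gamma_0(\HH)$, we have $\nabla M_f=I-\prox_f$ and $M_f^*=f^*+\frac12\|\cdot\|^2$.
The operators $\prox_f$ and $2\prox_f-I$ are nonexpansive.\\
ii) For a continuous convex function $M\colon\HH\to\R$, the following are equivalent:
$M=M_f$ for some $f\in\Gamma_0(\HH)$; the function $\frac12\|\cdot\|^2-M$ is convex;
$M$ is Fr\'echet differentiable with nonexpansive gradient.
\end{thm}

Since ii) is insensitive to linear terms, a proximity operator plus a constant vector is a proximity operator.
We also need three standard stability properties.

\begin{lemma}\label{lem:stable}
Let $f,\tilde f\in\Gamma_0(\HH)$.\\
i) For $c\in\R$, we have $f\le\tilde f+c$ if and only if $M_f\le M_{\tilde f}+c$.
In particular, $f$ is $L$-Lipschitz if and only if $M_f$ is.\\
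ii) If $\tilde f-\varepsilon\le f\le\tilde f+\varepsilon$, then $\|\prox_f(x)-\prox_{\tilde f}(x)\|^2\le2\varepsilon$ for all $x$.\\
iii) If convex functions $f_j\colon\R^d\to\R$ converge pointwise to $f\colon\R^d\to\R$, then $\prox_{f_j}\to\prox_f$ pointwise.
\end{lemma}

\begin{proof}
i) By Theorem~\ref{thm:moreau}~i), both inequalities are equivalent to $f^*\ge\tilde f^*-c$.
For the second claim, take $\tilde f=f(\cdot+h)$ and $c=L\|h\|$.

ii) Let $y=\prox_f(x)$ and $\tilde y=\prox_{\tilde f}(x)$. Add the inequalities
$\ip{x-y}{\tilde y-y}\le f(\tilde y)-f(y)$ and $\ip{x-\tilde y}{y-\tilde y}\le\tilde f(y)-\tilde f(\tilde y)$.

iii) The convergence is locally uniform \cite[Thm.~10.8]{Rock}.
Hence, for any fixed sphere around $\prox_f(x)$ and large $j$, the convex function $\frac12\|x-\cdot\|^2+f_j$
is larger on the sphere than at its center. Its minimizer therefore lies inside the sphere.
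\end{proof}

Let $\Lambda\ge0$ and $m\ge1$. We call a proximity operator $\Prox$ on a Hilbert space $\KK$ \emph{$(\Lambda,m)$-tempered}
if it is twice continuously Fr\'echet differentiable and both $X=D\Prox$ and $X=I-D\Prox$ satisfy
\begin{equation}\label{eq:temp}
X(u)\preceq(1+\Lambda\|u-v\|)^mX(v),\qquad u,v\in\KK.
\end{equation}
This is an operator version of H\"ormander's temperate weights \cite{Hoer},
and its infinitesimal form is the generalized self-concordance of Bach \cite{Bach}.
Examples come from the elementary inequality
\begin{equation}\label{eq:peetre}
\sqrt{1+\|u\|^2}\le\sqrt{1+\|v\|^2}+\|u-v\|\le(1+\|u-v\|)\sqrt{1+\|v\|^2}.
\end{equation}

\begin{example}\label{ex:isru}
On any Hilbert space, $\Prox(u)=u-\frac12u/\sqrt{1+\|u\|^2}$ is a $(1,3)$-tempered proximity operator.
Indeed, $H=I-D\Prox$ is the Hessian of $\frac12\sqrt{1+\|\cdot\|^2}$, and $0\preceq H\preceq\frac12I$.
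For unit vectors $h$, we have $\ip{H(u)^{-1}h}{h}=2\sqrt{1+\|u\|^2}\,(1+\ip{u}{h}^2)$.
Thus \eqref{eq:peetre} gives \eqref{eq:temp} for $H$ with the factor $c=(1+\|u-v\|)^3$.
Using $H\preceq I-H$, we also get $I-H(u)\preceq I-H(v)/c\preceq(2-1/c)(I-H(v))\preceq c\,(I-H(v))$.
\end{example}

\begin{lemma}\label{lem:temp}
Let $\Prox$ be $(\Lambda,m)$-tempered and let $Q\coloneqq I-\Prox$ satisfy $\|Q(u)\|\le L$ for all $u$, where $L>0$.
Set $H\coloneqq DQ$ and $\kappa\coloneqq(1+2\Lambda L)^m$. Then, for all $u,v,w\in\KK$,\\
i) $\|DH(u)[w]v\|\le m\Lambda\|w\|\,\|H(u)^{1/2}v\|$ and $\|DH(u)[v]v\|\le m\Lambda\|H(u)^{1/2}v\|^2$,\\
ii) $I-H(u)\succeq\frac1{2\kappa}I$.
\end{lemma}

\begin{proof}
As the Hessian of a Moreau envelope, $H(u)$ is self-adjoint with $0\preceq H(u)\preceq I$,
and $\ip{DH(u)[w]v}{y}$ is symmetric in $w,v,y$.

i) Comparing $H(u\pm tw)$ with $H(u)$ by \eqref{eq:temp} and letting $t\downarrow0$ gives $\pm DH(u)[w]\preceq m\Lambda\|w\|H(u)$.
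Polarization and rescaling yield
\[
|\ip{DH(u)[w]v}{y}|\le m\Lambda\|w\|\,\|H(u)^{1/2}v\|\,\|H(u)^{1/2}y\|.
\]
The supremum over unit vectors $y$ gives the first bound. For the second, put $y=v$ and take the supremum over unit vectors $w$.

ii) For a unit vector $h$, we have $\int_{-2L}^{2L}\ip{H(u+th)h}{h}\,dt\le2L$.
So some $|t|\le2L$ satisfies $\frac12\le\ip{(I-H(u+th))h}{h}\le\kappa\ip{(I-H(u))h}{h}$.
\end{proof}

\section{Deep Concatenations of Proximity and Linear Operators}\label{sec:main}

Fix $b\in\KK$, $g\in\Gamma_0(\KK)$ and a nonzero bounded linear operator $T\colon\HH\to\KK$
with closed range $\Ran(T)$, kernel $\Nul(T)$ and Moore--Penrose inverse $T^\dagger$.
Then $P\coloneqq TT^\dagger$ and $T^\dagger T$ are the orthogonal projections onto $\Ran(T)$ and $\Ran(T^*)$.
As in \cite{HHNPSS}, let $\HT$ be the space $\HH$ with the equivalent inner product
\[
\ip{x}{y}_\HT\coloneqq\ip{Tx}{Ty}/\|T\|^2+\ip{P_{\Nul(T)}x}{y}.
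\]
For tight frames, i.e., $T^*T=\|T\|^2I$, this is the original inner product.

For $\tau\in(0,1]$, we put $Q\coloneqq I-\prox_{\tau g}$, $R\coloneqq I-2Q$ and
\[
\rho\coloneqq\frac{1-\tau}{1+\tau},\qquad G\coloneqq\tau^{-1}P+\tau(I-P),\qquad W\coloneqq\rho\,(2P-I).
\]
Given $a\in\KK$, the forward steps start at $p_0\coloneqq0$ and read
\begin{equation}\label{eq:forward}
u_k\coloneqq a+(I-G)p_k,\qquad r_k\coloneqq Q(u_k)-p_k,\qquad p_{k+1}\coloneqq p_k+(I-W)r_k.
\end{equation}
For $K\ge1$, we define the potential and the network of depth $K$ by
\begin{align}
E_K(a)&\coloneqq M_{\tau g}(u_K)-\tfrac12\ip{p_K}{(I-G)p_K},\label{eq:E}\\
A_K(x)&\coloneqq T^\dagger\bigl(a-\tau^{-1}\nabla E_K(a)\bigr),\qquad a=Tx+b.\label{eq:A}
\end{align}
If $\tau=1$, then $G=I$ and $E_K=M_g$, so that $A_K=T^\dagger\prox_g(T\cdot+b)$ for every $g$ and $K$.
For other values of $\tau$, we use the following assumption.
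\begin{itemize}
\item[(A)] The function $g$ is $L$-Lipschitz with $L>0$, the operator $\prox_{\tau g}$ is $(\Lambda,m)$-tempered, and
\begin{equation}\label{eq:depth}
256\,\kappa^3K\rho^K\le\tau^5,\qquad\text{where }\kappa\coloneqq(1+2\Lambda L)^m.
\end{equation}
\end{itemize}
Neither $T$ nor $b$ enters this assumption.
Since $\rho\le e^{-2\tau}$ and $Ke^{-\tau K}\le1/(e\tau)$, condition \eqref{eq:depth} holds whenever
\begin{equation}\label{eq:depth2}
K\ge3\tau^{-1}\log(5\kappa/\tau^2).
\end{equation}
Under (A), we abbreviate $H\coloneqq DQ$, $H_k\coloneqq H(u_k)$ and $S_k\coloneqq DR(u_k)=I-2H_k$.
Note that $\|S_k\|\le1$, $\|W\|=\rho$ and $2\rho/(1-\rho)=(1-\tau)/\tau$.

\begin{lemma}\label{lem:rec}
The iterates \eqref{eq:forward} satisfy
\begin{equation}\label{eq:rec}
u_{k+1}=u_k-2Wr_k=a+W\bigl(R(u_k)-a\bigr),\qquad r_{k+1}=-\tfrac12\bigl(R(u_{k+1})-R(u_k)\bigr).
\end{equation}
Under (A), we have $\|r_k\|\le\rho^k\tau L$ and $\|u_{k+1}-u_k\|\le2\rho^{k+1}\tau L$, and
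\begin{equation}\label{eq:grad}
\nabla E_K(a)=p_K+Du_K(a)^*r_K=p_K+z_0+(I-W)\sum_{k=1}^Kz_k,
\end{equation}
where the backward steps are $z_K\coloneqq r_K$ and $z_k\coloneqq S_kWz_{k+1}$.
\end{lemma}

\begin{proof}
On $\Ran(T)$ and on its orthogonal complement, one checks that $(I-G)(I-W)=-2W$ and $W(I+G)=G-I$.
The first identity gives $u_{k+1}=u_k-2Wr_k$.
The second, applied to $R(u_k)-a=-(I+G)p_k-2r_k$, gives the other formula for $u_{k+1}$.
Moreover, $r_{k+1}=Q(u_{k+1})-Q(u_k)+Wr_k$, which is the last formula in \eqref{eq:rec}.
As $R$ is nonexpansive, $\|r_{k+1}\|\le\frac12\|u_{k+1}-u_k\|\le\rho\|r_k\|$.
Further, $\|r_0\|=\|Q(a)\|\le\tau L$ by Lemma~\ref{lem:stable}~i).

Using $(I-G)Dp_K=Du_K-I$, we obtain
\[
DE_K(a)h=\ip{p_K+r_K}{Du_Kh}-\ip{p_K}{Du_Kh-h}=\ip{p_K}{h}+\ip{r_K}{Du_Kh}.
\]
The second expression in \eqref{eq:grad} follows from $Du_0=I$ and $Du_{k+1}^*=I-W+Du_k^*S_kW$.
\end{proof}

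Thus $A_K$ is a finite formula. It uses $K+1$ evaluations of $\prox_{\tau g}$, $K$ products with its Jacobian,
and $O(K)$ applications of $T$ and $T^\dagger$.
The next lemma bounds the error terms in the Hessian of $E_K$ by the curvature of $M_{\tau g}$ at the last iterate.

\begin{lemma}\label{lem:rel}
Assume (A). Let $a\in\KK$ and $h\in\Ran(T)$ with $\|h\|=1$, and let primes denote derivatives with respect to $a$ in direction $h$.
Set $\delta\coloneqq K\kappa\rho^K$.
Then there exists $\eta\in[0,1]$ with $\eta\le\sqrt\kappa\,\|H_K^{1/2}h\|$ such that
\[
\|u_K'\|\le1,\qquad\|H_K^{1/2}u_K'\|\le\eta/\tau,\qquad\|r_K'\|\le\delta\eta,\qquad|\ip{r_K}{u_K''}|\le\delta\eta^2/\tau^2.
\]
\end{lemma}

\begin{proof}
1.~By Lemma~\ref{lem:rec}, the convex hull $C$ of $u_0,\ldots,u_K$ has diameter at most $2\rho\tau L/(1-\rho)\le L$.
Hence, by \eqref{eq:temp}, the number $\eta\coloneqq\max_{u\in C}\|H(u)^{1/2}h\|\le1$ satisfies $\eta\le\sqrt\kappa\,\|H_K^{1/2}h\|$.

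2.~We have $u_0'=h$ and $Wh=\rho h$. Differentiating \eqref{eq:rec} gives
\[
u_{k+1}'=(1-\rho)h+WS_ku_k',\qquad u_{k+1}'-h=W\bigl(S_k(u_k'-h)-2H_kh\bigr).
\]
The first relation shows $\|u_k'\|\le1$.
Since $\|H_kh\|\le\eta$, the second shows $\|u_k'-h\|\le2\rho\eta/(1-\rho)=(1-\tau)\eta/\tau$. Therefore,
\begin{equation}\label{eq:curv}
\|H(u)^{1/2}u_k'\|\le\eta+\|u_k'-h\|\le\eta/\tau,\qquad u\in C,\quad k\le K.
\end{equation}

3.~We have $r_0'=H_0h$ and, again by \eqref{eq:rec},
\[
r_{k+1}'=-\tfrac12(S_{k+1}u_{k+1}'-S_ku_k')=S_{k+1}Wr_k'+(H_{k+1}-H_k)u_k'.
\]
Integrating the first bound of Lemma~\ref{lem:temp}~i) along $[u_k,u_{k+1}]\subset C$ and using \eqref{eq:curv}, we get
\[
\|(H_{k+1}-H_k)u_k'\|\le m\Lambda\|u_{k+1}-u_k\|\,\eta/\tau\le2m\Lambda L\rho^{k+1}\eta.
\]
By induction, $\|r_K'\|\le(1+2Km\Lambda L)\rho^K\eta$. This is at most $\delta\eta$, because $1+2m\Lambda L\le\kappa$.

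4.~Finally, $u_0''=0$ and $u_{k+1}''=W\bigl(S_ku_k''-2DH(u_k)[u_k']u_k'\bigr)$.
The second bound of Lemma~\ref{lem:temp}~i) and \eqref{eq:curv} give
$\|u_K''\|\le\frac{2\rho}{1-\rho}m\Lambda\eta^2/\tau^2\le m\Lambda\eta^2/\tau^3$.
Multiplying by $\|r_K\|\le\rho^K\tau L$ and using $m\Lambda L\le\kappa$ proves the last claim.
\end{proof}

We come to the first main result. Its case $\tau=1$ is \cite[Thm.~3.3]{HHNPSS}.

\begin{thm}\label{thm:main}
Let $T\ne0$ have closed range, $b\in\KK$ and $g\in\Gamma_0(\KK)$. Suppose that $\tau=1$ or that (A) holds.
Then the network $A_K\colon\HT\to\HT$ in \eqref{eq:A} is a proximity operator.
More precisely, $A_K=T^\dagger b+\prox_f$ on $\HT$, where $f\in\Gamma_0(\HH)$ has the Moreau envelope
\begin{equation}\label{eq:Psi}
\Psi(x)\coloneqq\frac{E_K(Tx+b)}{\tau\|T\|^2}+\tfrac12\|P_{\Nul(T)}x\|^2.
\end{equation}
\end{thm}

\begin{proof}
1.~By the definition of the inner product, the gradient of $\Psi$ in $\HT$ is $\tau^{-1}T^\dagger\nabla E_K(Tx+b)+P_{\Nul(T)}x$.
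Hence $A_K(x)-T^\dagger b=x-\nabla_\HT\Psi(x)$.
By Theorem~\ref{thm:moreau}, it is enough to show that $\Psi$ and $\frac12\|\cdot\|_\HT^2-\Psi$ are convex.
This holds if $E_K(T\cdot+b)$ and $\frac\tau2\|T\cdot\|^2-E_K(T\cdot+b)$ are convex, which is clear for $\tau=1$, where $E_K=M_g$.
Under (A), we have to prove in the notation of Lemma~\ref{lem:rel} that
\[
0\le E_K''\le\tau.
\]
By \eqref{eq:depth}, we may use $\delta\le\tau^5/(256\kappa^2)$.

2.~Put $v\coloneqq u_K'$, $w\coloneqq p_K'$, $e\coloneqq r_K'$ and $y\coloneqq v-w$. Differentiating \eqref{eq:forward} gives
\begin{equation}\label{eq:lin}
w=H_Kv-e,\qquad y=(I-H_K)v+e,\qquad h=y+Gw.
\end{equation}
The numbers $\alpha\coloneqq\ip{H_Kv}{(I-H_K)v}$ and $\beta\coloneqq\ip{w}{Gw}$ are nonnegative.
From \eqref{eq:lin} and $E_K'=\ip{p_K}{h}+\ip{r_K}{u_K'}$, we get
\begin{align}
\ip{w}{y}&=\alpha-\ip{e}{S_Kv}-\|e\|^2,\label{eq:wy}\\
E_K''&=\ip{w}{y}+\beta+\ip{e}{v}+\ip{r_K}{u_K''}.\label{eq:E2}
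\end{align}

3.~We prove the lower bound. Inserting \eqref{eq:wy} into \eqref{eq:E2} and applying Lemma~\ref{lem:rel} yields
\[
E_K''=\alpha+\beta+2\ip{e}{H_Kv}-\|e\|^2+\ip{r_K}{u_K''}\ge\alpha+\beta-4\delta\eta^2/\tau^2.
\]
Since $H_K(I-H_K)^2\preceq H_K(I-H_K)$ and $G^2\preceq G/\tau$, we infer from \eqref{eq:lin} that
\[
\eta/\sqrt\kappa\le\|H_K^{1/2}h\|\le\sqrt\alpha+\delta\eta+\sqrt{\beta/\tau}.
\]
As $\delta\le1/(2\sqrt\kappa)$, this implies $\eta^2/(4\kappa)\le2(\alpha+\beta)/\tau$. Consequently,
\[
E_K''\ge\Bigl(\frac{\tau}{8\kappa}-\frac{4\delta}{\tau^2}\Bigr)\eta^2\ge0.
\]

4.~For the upper bound, note that $h\in\Ran(T)$ gives $\tau=\ip{h}{G^{-1}h}=\ip{y}{G^{-1}y}+2\ip{w}{y}+\beta$.
Using \eqref{eq:wy}, \eqref{eq:E2}, $\|v\|\le1$ and $\|e\|\le\delta$, we obtain
\[
\tau-E_K''=\ip{y}{G^{-1}y}+\ip{w}{y}-\ip{e}{v}-\ip{r_K}{u_K''}\ge\tau\|y\|^2-4\delta/\tau^2.
\]
By Lemma~\ref{lem:temp}~ii) and \eqref{eq:lin}, we have $\|v\|\le2\kappa(\|y\|+\delta)$ and $\|w\|\le\|v\|+\delta$. Thus
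\[
\tau=\tau\|y+Gw\|\le\|y\|+\|w\|\le4\kappa(\|y\|+\delta).
\]
Since $\delta\le\tau/(8\kappa)$, it follows that $\|y\|\ge\tau/(8\kappa)$, and so
$\tau-E_K''\ge\tau^3/(64\kappa^2)-4\delta/\tau^2\ge0$.
\end{proof}

Next, we identify the penalty. With the infimal convolution $\square$ and the indicator function $\iota_S$ of a set $S$, define
\begin{align*}
f_\tau(x)&\coloneqq\Bigl(g\,\square\,\bigl(\tfrac1{2\tau^2}\|\cdot\|^2+\iota_{\Nul(T^*)}\bigr)\Bigr)(Tx+b)/\|T\|^2+\iota_{\Ran(T^*)}(x),\\
f_0(x)&\coloneqq g(Tx+b)/\|T\|^2+\iota_{\Ran(T^*)}(x).
\end{align*}
The function $f_1$ is the one found in \cite[Thm.~3.4]{HHNPSS}, whereas $f_0$ is the analysis penalty.

\begin{thm}\label{thm:penalty}
Let $f$ be the function from Theorem~\ref{thm:main}. If $\tau=1$, then $f=f_1$. Under (A), we have on all of $\HH$
\[
f_\tau-\frac{\rho^{2K}L^2}{2\|T\|^2}\le f\le f_\tau+\frac{\rho^{2K}L^2}{2\|T\|^2}
\qquad\text{and}\qquad
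f_0-\frac{\tau^2L^2}{\|T\|^2}\le f\le f_0+\frac{\tau^2L^2}{\|T\|^2}.
\]
\end{thm}

\begin{proof}
The infimal convolution in $f_\tau$ belongs to $\Gamma_0(\KK)$, as its second factor is supercoercive \cite[Prop.~12.14]{BC}.
Its domain $\operatorname{dom}g+\Nul(T^*)$ meets $b+\Ran(T)$, so $f_\tau\in\Gamma_0(\HH)$.
Every $v\in\KK$ can be written uniquely as $v=Ty+b+z$ with $y\in\Ran(T^*)$ and $z\in\Nul(T^*)$.
For $a=Tx+b$, we then have $\ip{a-v}{G^{-1}(a-v)}=\tau\|T(x-y)\|^2+\tau^{-1}\|z\|^2$.
Hence the Moreau envelope of $f_\tau$ on $\HT$ is given by \eqref{eq:Psi} with $E_K$ replaced by
\begin{equation}\label{eq:Einf}
E_\infty(a)\coloneqq\min_{v\in\KK}\bigl\{\tau g(v)+\tfrac12\ip{a-v}{G^{-1}(a-v)}\bigr\}.
\end{equation}

Write $p=p_K$, $r=r_K$ and $\bar v=\prox_{\tau g}(u_K)$.
Then $q\coloneqq p+r=u_K-\bar v$ is a subgradient of $\tau g$ at $\bar v$, and $a-\bar v=Gp+r$.
With $c\coloneqq\tau g(\bar v)+\ip{p}{r}+\frac12\ip{p}{Gp}$, definition \eqref{eq:E} reads $E_K(a)=c+\frac12\|r\|^2$.
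In \eqref{eq:Einf}, we first insert $v=\bar v$, and then replace $\tau g$ by its affine minorant with slope $q$. This gives
\begin{align*}
E_\infty(a)&\le c+\tfrac12\ip{r}{G^{-1}r},\\
E_\infty(a)&\ge\tau g(\bar v)+\ip{q}{a-\bar v}-\tfrac12\ip{q}{Gq}=c+\|r\|^2-\tfrac12\ip{r}{Gr}.
\end{align*}
Therefore $|E_K(a)-E_\infty(a)|\le\frac{1-\tau}{2\tau}\|r_K\|^2$.
This vanishes for $\tau=1$ and is at most $\frac\tau2\rho^{2K}L^2$ under (A).
Now Lemma~\ref{lem:stable}~i), applied in $\HT$, proves the claims involving $f_\tau$.

Finally, $g(v+z)+\frac1{2\tau^2}\|z\|^2\ge g(v)-\frac12\tau^2L^2$ shows that $f_0-\tau^2L^2/(2\|T\|^2)\le f_\tau\le f_0$.
Since \eqref{eq:depth} implies $\rho^K\le\tau$, the last claim follows.
\end{proof}

For $\tau=1$, the function $f_1$ belongs to $A_K-T^\dagger b$.
This shift is omitted in \cite[Thm.~3.4]{HHNPSS}, but it is needed, as $T=I$ and $g=0$ show.

\begin{remark}\label{rem:kink}
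For $\tau<1$, some smoothness assumption is necessary in Theorem~\ref{thm:main}, however large $K$ is.
Take $\HH=\KK=\R$, $T=1$, $g=|\cdot|$ and $a=\tau$.
Since $R(u)=-u$ on $[-\tau,\tau]$, formula \eqref{eq:rec} gives $|u_k|<\tau$ for $k\ge1$ and $r_K=(-\rho)^K\tau\ne0$.
The derivative $u_K'$ jumps at $a$ by $2\rho(-\rho)^{K-1}$, so $E_K'=p_K+r_Ku_K'$ jumps as well.
\end{remark}

\section{Deep Frame Shrinkage as Proximity Operator}\label{sec:frame}

In finite dimensions, a small change of a Lipschitz function $g$ makes its proximity operator tempered.
For $s>0$, let $\omega_s$ be the probability density on $\R^\ell$ proportional to $(1+\|\xi/s\|^2)^{-(\ell+2)/2}$.

\begin{lemma}\label{lem:smooth}
Let $\gamma\colon\R^\ell\to\R$ be convex and $\lambda$-Lipschitz.
Then $M_{\tau\gamma}*\omega_s=M_{\tau\tilde\gamma}$ for a convex $\lambda$-Lipschitz function $\tilde\gamma$
with $|\tilde\gamma-\gamma|\le2\sqrt\ell\,\lambda s$, and $\prox_{\tau\tilde\gamma}$ is $(1/s,\ell+2)$-tempered.
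\end{lemma}

\begin{proof}
The function $\omega_s$ is the density of $sZ/\sqrt Y$, where $Z$ is standard Gaussian in $\R^\ell$
and $Y$ is an independent $\chi^2$ variable with two degrees of freedom.
Its first absolute moment is therefore at most $s\sqrt{\ell}\sqrt{\pi/2}\le2\sqrt\ell\,s$.
Convolution with $\omega_s$ preserves convexity and the Lipschitz constants of $M_{\tau\gamma}$ and of its gradient,
and it changes $M_{\tau\gamma}$ by at most $2\sqrt\ell\,\tau\lambda s$.
So Theorem~\ref{thm:moreau}~ii) and Lemma~\ref{lem:stable}~i) give the claims on $\tilde\gamma$.

The map $I-\prox_{\tau\tilde\gamma}=\nabla M_{\tau\gamma}*\omega_s$ is smooth,
since $\nabla M_{\tau\gamma}$ is bounded and all derivatives of $\omega_s$ are integrable.
Let $H$ be the almost everywhere defined Hessian of $M_{\tau\gamma}$, so that $0\preceq H\preceq I$.
The two Jacobians in \eqref{eq:temp} are $H*\omega_s$ and $(I-H)*\omega_s$.
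It remains to note that $\omega_s(u-\xi)\le(1+\|u-v\|/s)^{\ell+2}\omega_s(v-\xi)$ by \eqref{eq:peetre}.
\end{proof}

Now let $\KK=\R^n$ with $n=N\ell$, and let $g(v)=\sum_{i=1}^N\gamma_i(v_i)$ with convex $\lambda$-Lipschitz functions $\gamma_i\colon\R^\ell\to\R$.
Then $g$ is $L$-Lipschitz with $L\coloneqq\lambda\sqrt N$.
The case $\ell=1$ covers componentwise activations, and $N=1$ covers every Lipschitz convex function on $\R^n$.

\begin{corollary}\label{cor:rate}
Let $0\ne T\in\R^{n,d}$, $b\in\R^n$, $\tau\in(0,1]$ and
\[
K\ge3(\ell+3)\,\tau^{-1}\log\bigl(5\sqrt n/\tau^2\bigr).
\]
Build $A_K$ from $\tilde g(v)\coloneqq\sum_i\tilde\gamma_i(v_i)$, where $s\coloneqq\tau^2\lambda/(2\sqrt\ell)$.
Then $A_K-T^\dagger b=\prox_f$ on $\HT$ for some $f\in\Gamma_0(\R^d)$.
With the analysis penalty $f_0$ of the original function $g$, we have
\[
f_0-\frac{2\tau^2L^2}{\|T\|^2}\le f\le f_0+\frac{2\tau^2L^2}{\|T\|^2},\qquad
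\sup_{x\in\R^d}\|\prox_f(x)-\prox_{f_0}(x)\|_\HT\le\frac{2\tau L}{\|T\|}.
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:smooth}, the function $\tilde g$ is $L$-Lipschitz, $|\tilde g-g|\le2N\sqrt\ell\,\lambda s=\tau^2L^2$,
and the blockwise operator $\prox_{\tau\tilde g}$ is $(1/s,\ell+2)$-tempered.
Hence $\kappa=(1+4\sqrt n/\tau^2)^{\ell+2}$ and $5\kappa/\tau^2\le(5\sqrt n/\tau^2)^{\ell+3}$, so \eqref{eq:depth2} holds.
Apply Theorems~\ref{thm:main} and~\ref{thm:penalty} to $\tilde g$, and then Lemma~\ref{lem:stable}~ii).
\end{proof}

For large $K$, we can take $\tau=3(\ell+3)K^{-1}\log(5\sqrt nK^2)$. This gives the rate stated in the introduction.

\begin{example}
Let $g=\lambda\|\cdot\|_1$. Then $t-\prox_{\tau\lambda|\cdot|}(t)=\frac12(|t+\tau\lambda|-|t-\tau\lambda|)$
and $(|\cdot|*\omega_s)(t)=\sqrt{t^2+s^2}$. So the nonlinearity in \eqref{eq:forward} acts componentwise as
\[
Q(t)=\tfrac12\Bigl(\sqrt{(t+\tau\lambda)^2+s^2}-\sqrt{(t-\tau\lambda)^2+s^2}\Bigr),\qquad s=\tfrac12\tau^2\lambda.
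\]
If $T^*T=I$, $b=0$ and $K\ge12\tau^{-1}\log(5\sqrt n/\tau^2)$, then $A_K$ is a Euclidean proximity operator.
It solves \eqref{eq:analysis} for every $x$ up to the error $2\tau\lambda\sqrt n$.
Any matrix with $\|T\|\le1$ can be treated in the same way after appending the $d$ rows of $(I-T^*T)^{1/2}$ and choosing $\gamma_i=0$ for them.
\end{example}

The rate cannot be improved by more than logarithmic factors.
We show this by a locality argument of the kind used in lower bounds for first-order methods \cite{Nesterov}.
Consider the undecimated Haar frame $T\in\R^{2d,d}$ with $(Tx)_i=\frac12(x_i+x_{i+1},\,x_i-x_{i+1})$ and indices modulo $d$.
It satisfies $T^*T=I$. Let $g$ be $\lambda$ times the $\ell_1$ norm of the difference coefficients.
This is the setting of Corollary~\ref{cor:rate} with $\ell=1$ and $L=\lambda\sqrt{2d}$.
We call $A\colon\R^d\to\R^d$ \emph{$J$-local} if $A(x)_i$ depends only on $x_{i-J},\ldots,x_{i+J}$.
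Every network that applies $T$ or $T^*$ at most $J$ times and otherwise acts position by position is $J$-local.
In particular, $A_K$ is $J$-local with $J=O(K)$. A single shrinkage layer is $1$-local.

\begin{proposition}\label{prop:lower}
If $d$ is a multiple of $8J$ and $A$ is $J$-local, then
\[
\varepsilon\coloneqq\sup_{x\in\R^d}\|A(x)-\prox_{g\circ T}(x)\|_2\ge\frac{L}{24J}.
\]
If in addition $A=\prox_f$, then $\sup|f-g\circ T|\ge L^2/(1152J^2)$.
\end{proposition}

\begin{proof}
Let $x$ take the values $\pm\lambda$ on alternating blocks of length $4J$, and put $y\coloneqq(1-\frac1{4J})x$.
The subgradients of $g\circ T$ at $y$ have entries $\frac\lambda2(t_i-t_{i-1})$ with $t_i\in\partial|\cdot|(y_i-y_{i+1})$.
Interpolating the $t_i$ linearly between their values $\pm1$ at the jumps gives the subgradient $x/(4J)=x-y$.
Hence $\prox_{g\circ T}(x)=y$. The constant signals $\pm\lambda\mathbf 1$ are fixed by $\prox_{g\circ T}$.

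At the $2J$ central positions of each block, $A(x)$ agrees with $A(\lambda\mathbf 1)$ or $A(-\lambda\mathbf 1)$, according to the sign of the block.
By the triangle inequality, the restriction of $x-y$ to these $d/2$ positions has norm at most $3\varepsilon$.
This norm equals $\frac{\lambda}{4J}\sqrt{d/2}=L/(8J)$. The last claim follows from Lemma~\ref{lem:stable}~ii).
\end{proof}

\section{Universal Proximal Neural Networks}\label{sec:nn}

We now regard $T$ and $b$ as trainable weights.
Fix a $(\Lambda,m)$-tempered activation $\sigma=\prox_\gamma\colon\R\to\R$ such that $I-\sigma$ is nonconstant and bounded by some $\lambda$.
Then $\gamma$ is $\lambda$-Lipschitz and not affine. By Example~\ref{ex:isru}, one choice is $\sigma(t)=t-\frac12t/\sqrt{1+t^2}$.
For $\tau\in(0,1]$ and a width $n$, let $g(v)\coloneqq\tau^{-1}\sum_{i=1}^n\gamma(v_i)$.
Then $\prox_{\tau g}$ applies $\sigma$ to each component, and $L=\lambda\sqrt n/\tau$.
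Choose $K$ according to \eqref{eq:depth2}, which involves only $\sigma$, $n$ and $\tau$.
With $Ux\coloneqq(x,0)\in\R^{d+1}$, we consider the networks
\begin{equation}\label{eq:net}
\Phi(x)\coloneqq U^*A_K(Ux)+c,\qquad x\in\R^d.
\end{equation}
Their weights are a tight frame $T\in\R^{n,d+1}$ and biases $b\in\R^n$, $c\in\R^d$.

\begin{thm}\label{thm:universal}
i) For all weights, $\Phi$ is a proximity operator on $\R^d$ with the Euclidean norm.\\
ii) Let $\varphi\in\Gamma_0(\R^d)$ and $\varepsilon>0$, and let $\Omega\subset\R^d$ be covered by $N$ balls of radius $\varepsilon/3$.
Then there are $\tau$ and a network \eqref{eq:net} of width $n=N+d$ with $\|\Phi(x)-\prox_\varphi(x)\|_2\le\varepsilon$ for all $x\in\Omega$.
\end{thm}

For bounded $\Omega$, the width is thus $O(\varepsilon^{-d})$.
The first step in the proof of ii), max-affine interpolation with one epigraph variable, is also used in \cite{Goujon,MFS}.

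\begin{proof}
i) Since $T$ is tight, $A_K$ is a Euclidean proximity operator by Theorem~\ref{thm:main}.
The case $\tau=1$ of the same theorem, applied with the isometry $U$, shows that $U^*A_K(U\cdot)$ is one as well.

ii) Let $x_1,\ldots,x_N$ be the centers of the balls and $y_i\coloneqq\prox_\varphi(x_i)$.
Both $\Phi$ and $\prox_\varphi$ are nonexpansive, so it suffices to achieve $\|\Phi(x_i)-y_i\|_2\le\varepsilon/3$ for all $i$.

1.~Put $\psi_i(y)\coloneqq\varphi(y_i)+\ip{x_i-y_i}{y-y_i}$ and $\psi\coloneqq\max_i\psi_i\le\varphi$.
Then $\psi(y_i)=\psi_i(y_i)$, so $x_i-y_i\in\partial\psi(y_i)$ and $\prox_\psi(x_i)=y_i$. For $\theta>0$, let
\[
F(y,t)\coloneqq\theta t+\sum_{i=1}^N\bigl(\psi_i(y)-\theta t\bigr)_+,\qquad
\psi^\theta(y)\coloneqq\min_{t\in\R}\bigl\{F(y,t)+\tfrac12t^2\bigr\}.
\]
Then $U^*\prox_F(U\cdot)=\prox_{\psi^\theta}$.
We have $F(y,t)\ge\psi(y)$, with equality for $t=\psi(y)/\theta$. Hence $\psi\le\psi^\theta\le\psi+\psi^2/(2\theta^2)$.
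By Lemma~\ref{lem:stable}~iii), we can fix $\theta$ such that $\|U^*\prox_F(Ux_i)-y_i\|_2<\varepsilon/3$ for all $i$.

2.~For $z=(y,t)$, write $\psi_i(y)-\theta t=\ip{w_i}{z}+\beta_i$.
Let $\nu>0$ be the largest eigenvalue of $\sum_{i\le N}w_iw_i^*$.
The matrix $\nu I-\sum_{i\le N}w_iw_i^*$ is positive semi-definite of rank at most $d$,
so it equals $\sum_{i=N+1}^{N+d}w_iw_i^*$ for suitable vectors $w_i$.
For $j\in\mathbb N$, let $T$ be the matrix with rows $jw_i^*$, so that $T^*T=j^2\nu I$.
Put $b_i\coloneqq j\beta_i$ for $i\le N$ and $b_i\coloneqq j^2$ for $i>N$.
Let $\gamma_-<\gamma_+$ be the limiting slopes of $\gamma$ at $\mp\infty$, and set $\Delta\coloneqq\gamma_+-\gamma_-$.
For large $j$, the number $\tau\coloneqq\Delta/(j\nu)$ lies in $(0,1)$, and the analysis penalty is
\[
f_0(z)=\frac1{j\Delta}\sum_{i=1}^n\gamma\bigl(j\ip{w_i}{z}+b_i\bigr).
\]

3.~For every $t\in\R$, we have $\gamma(jt)/j\to\gamma_-t+\Delta t_+$ and $(\gamma(jt+j^2)-\gamma(j^2))/j\to\gamma_+t$ as $j\to\infty$.
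Thus, after subtracting constants, $f_0$ converges pointwise to $F+\ip{\zeta}{\cdot}$ for some $\zeta\in\R^{d+1}$.
By Theorems~\ref{thm:main} and~\ref{thm:penalty}, we have $A_K-T^\dagger b=\prox_f$ with $|f-f_0|\le n\lambda^2/(j^2\nu)\to0$.
So Lemma~\ref{lem:stable}~iii) gives
\[
A_K(z+\zeta)-T^\dagger b\to\prox_{F+\ip{\zeta}{\cdot}}(z+\zeta)=\prox_F(z),\qquad z\in\R^{d+1}.
\]
The map $A_K(\cdot+\zeta)$ is the network \eqref{eq:A} with bias $b+T\zeta$.
With this bias, $c\coloneqq-U^*T^\dagger b$ and $j$ large enough, $\Phi$ has the required property.
\end{proof}

Depth is essential in this result.
It is well known that sums of convex ridge functions do not exhaust the convex functions.
The following quantitative version allows any width, any matrix $T$ and any monotone activations.

\begin{proposition}\label{prop:shallow}
Let $e_1,e_2,e_3\in\R^2$ be unit vectors with sum zero, and let $P_C$ be the projection onto the triangle $C$ with vertices $-e_i$.
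Let $A=T^\dagger\sigma(T\cdot+b)+c$, where $0\ne T\in\R^{n,2}$ and $\sigma$ acts componentwise by continuous nondecreasing functions.
Then $\varepsilon\coloneqq\max_{\|x\|_2\le4}\|A(x)-P_C(x)\|_2\ge9/128$.
\end{proposition}

\begin{proof}
With $B\coloneqq T^*T$, the map $BA=T^*\sigma(T\cdot+b)+Bc$ is the gradient of a sum $V$ of convex ridge functions with $V(0)=0$.
Popoviciu's inequality \cite{Pop} states that every convex $\phi\colon\R\to\R$ satisfies
\[
\sum_{i=1}^3\phi(t_i)+3\phi\Bigl(\frac{t_1+t_2+t_3}3\Bigr)\ge2\sum_{i<j}\phi\Bigl(\frac{t_i+t_j}2\Bigr).
\]
Applying it to each ridge function at the points $4e_i$ gives $\sum_iV(4e_i)\ge2\sum_iV(-2e_i)$.
For $t\ge0$, we have $P_C(te_i)=\min\{t,\frac12\}e_i$ and $P_C(-te_i)=-\min\{t,1\}e_i$.
Integration along these rays yields
\[
V(4e_i)\le\tfrac{15}8\ip{Be_i}{e_i}+4\varepsilon\|B\|,\qquad V(-2e_i)\ge\tfrac32\ip{Be_i}{e_i}-2\varepsilon\|B\|.
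\]
Hence $24\varepsilon\|B\|\ge\frac98\sum_i\ip{Be_i}{e_i}=\frac{27}{16}\operatorname{tr}B\ge\frac{27}{16}\|B\|$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The layer $T^\dagger\prox_g(T\cdot+b)$ is the first member of a family of explicit deep networks that are exact proximity operators on $\HT$.
Depth closes the gap between their penalty and the analysis penalty at a nearly optimal rate,
and it makes the family dense among all proximity operators on $\R^d$.

For $\tau<1$, our theorems need assumptions that the single layer does not.
Smoothness cannot simply be dropped, by Remark~\ref{rem:kink}, although in finite dimensions it can be enforced at a logarithmic cost in depth.
The Lipschitz assumption excludes $\lambda\|\cdot\|_1$ on the infinite dimensional space $\ell_2$,
and we do not know a corresponding construction for that case.
It is also open whether the logarithm in Corollary~\ref{cor:rate} can be removed.
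The constants have not been optimized, and the training of these networks has not been tested.

\end{document}
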